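# Bayes-Optimal Multi-scale Factorization in Polynomial Time: Three Matrices Suffice at Every Sublinear Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-scale orthogonal prior of Xu and Duan encodes $k$ bi-partitions of $n$ nodes in one orthogonal factor matrix. We study its posterior when a fixed number $m$ of symmetric matrices share this factor, under Gaussian noise strong enough that the partitions remain uncertain. We give a polynomial-time algorithm that approaches the Bayes-optimal error at asymptotically all levels above the spectral threshold, without knowing the loadings. The depth can be any growing $k=o(n)$ when $m\ge3$, and any growing $k=o(n/\log n)$ when $m=2$. Unless some levels are both weak and very unbalanced, this determines the radius of the smallest posterior credible ball and computes its center. The main step separates individual factors with a spectral localizer, which uses the distances between loading vectors in two or three dimensions in place of eigenvalue gaps.

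**keywords:** Approximate Message Passing, Cholesky Whitening, Growing Rank, Posterior Uncertainty, Spectral Localizer.

## 1 Introduction

A group of networks on the same nodes is often modeled by matrices $QD_sQ^{\rm T}$, with a shared orthogonal factor $Q\in\mathbb R^{n\times k}$ and subject-specific diagonal loadings $D_s$. Xu and Duan (2020) obtain a multi-scale $Q$ by whitening a matrix whose columns each take two values, so that every column carries a bi-partition of the nodes. Their application has $n=128$ nodes, $k=30$ levels and $20$ subjects. The depth is therefore large, and the data are too few to remove the uncertainty in the partitions.

This regime raises two questions. (i) How far do the partitions vary under the posterior? This is the first question posed by Xu and Duan, and their consistency theorem, which lets the number of subjects grow, does not address it. (ii) Can the posterior assignments be computed in polynomial time? Their evidence for this is empirical.

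For a fixed number of factors, the corresponding questions are well understood. The Bayes error was found by Barbier et al. (2016), Deshpande et al. (2017) and Lelarge and Miolane (2019). Approximate message passing (AMP) from a spectral start often attains it (Montanari and Venkataramanan, 2021). Barbier and Reeves (2020) and Yang et al. (2026) treat several matrices at fixed rank. Much less is known when the rank grows. For one matrix with equal loadings, Pourkamali et al. (2023) predicted that the rank-one information formula holds for all $k=o(n)$, and Barbier et al. (2024) proved it for $k=o(\sqrt{\log n})$. That formula does not provide a way to find the factors. The decimation scheme of Camilli and Mézard (2023) is analyzed heuristically, and Barbier et al. (2025) give evidence that factorization is hard at large rank. The semidefinite method of Kueng and Tropp (2021) covers noiseless data with $k=O(\sqrt n)$.

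We answer both questions for Gaussian noise, at every sublinear depth, as soon as three matrices are observed. To our knowledge, this is the first polynomial-time method proved to reach the Bayes error for individual binary factors at nearly linear rank. The difficulty is to find a vector that is correlated with one factor and with no other. We do so using the spectral localizer, which Loring (2015) developed for topological insulators. A related effect of two-dimensional spectra on localization was predicted by De Tomasi and Khaymovich (2022). Our analysis adapts the method of characteristics (von Soosten and Warzel, 2019; see Cipolloni et al., 2026, for a general form). We also show that whitening couples deep levels only weakly, and that the rank-one problem has no computational gap above the spectral threshold for any two-point prior.

## 2 Posterior Uncertainty of a Deep Multi-scale Matrix

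### 2.1 Prior and Likelihood

Independently for $j=1,\ldots,k$, draw $a_j,b_j\sim\mathrm{No}(0,1)$ and $p_j\sim\mathrm{Beta}(1,1)$. Let $w_j\in\{0,1\}^n$ have independent Bernoulli$(p_j)$ entries, and put $x_j=a_jw_j+b_j(\mathbf 1-w_j)$. Given $(a,b,p)$, condition $X=(x_1\ldots x_k)$ to have rank $k$. Its Cholesky whitening $Q=(q_1\ldots q_k)$ is the Gram–Schmidt orthonormalization of its columns. This is the prior of Xu and Duan. Our results also hold if $\mathrm{Beta}(1,1)$ is replaced by any fixed law with compact support in $(0,1)$.

A GOE matrix is symmetric, with independent centered Gaussian entries of variance $1/n$ above the diagonal and $2/n$ on it. For fixed $m$ and independent GOE matrices $E_s$, we observe
$$A_s=S_s+E_s,\qquad S_s=\sum_{j=1}^k d_{s,j}\,q_jq_j^{\rm T},\qquad s=1,\ldots,m. \tag{1}$$
The unknown loading vectors $d_j=(d_{1,j},\ldots,d_{m,j})$ are i.i.d. and independent of everything else. They have a fixed bounded density supported in $[d_-,d_+]^m$, with $d_->0$. The strength of level $j$ is $\lambda_j=\|d_j\|^2$. We let $n,k\to\infty$ with
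$$k=o(n)\ \text{ if } m\ge3,\qquad k=o(n/\log n)\ \text{ if } m=2,\qquad k=o(\sqrt n)\ \text{ if } m=1. \tag{2}$$

We represent the $j$th bi-partition by $\xi_j$, the vector $w_j$ centered and scaled to have squared norm $n$, with $\xi_j=0$ if $w_j$ is constant. Exchanging the two sides changes the sign of $\xi_j$. Write $\Xi=(\xi_1\ldots\xi_k)$. A *growing level* is a deterministic sequence $j=j_n\le k$ that tends to infinity, however slowly.

### 2.2 The One-level Benchmark

Let $\chi_p$ be a Bernoulli$(p)$ variable standardized to mean $0$ and variance $1$, and let $Z$ be an independent standard normal variable. Define
$$F_p(t)=\mathbb E\big[\{\mathbb E(\chi_p\mid t\chi_p+\sqrt t Z)\}^2\big],\qquad r(\lambda,p)=\max\{r\ge0:\ r=F_p(\lambda r)\},$$
and put $r_j=r(\lambda_j,p_j)$.

**Lemma 1.** *For each $p\in(0,1)$, the function $F_p$ is convex on an initial interval and strictly concave afterwards. The initial interval is empty if $p(1-p)\ge1/6$. Consequently:*

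*(a) If $\lambda>1$, then $r(\lambda,p)$ is positive and continuous in $\lambda$, and the iteration $t\mapsto\lambda F_p(t)$ converges to $\lambda r(\lambda,p)$ from every $t>0$.*

*(b) If $\lambda\le1$ and $p(1-p)\ge1/6$, then $r(\lambda,p)=0$.*

Concavity at $p=1/2$ is known (Deshpande et al., 2017). The shape for other $p$ was explored, in part numerically, by Mossel and Xu (2015) and Caltagirone et al. (2016). We need it for all $p$, and give a proof in the appendix.

### 2.3 Optimal Error and Credible Radius

Our main result is that the one-level benchmark can be reached efficiently in the presence of all the other levels.

**Theorem 1 (Polynomial-time recovery).** *Assume (2) and fix $\epsilon>0$. There is a randomized algorithm that uses $O(n^{9/2})$ operations and returns $\hat U=(\hat u_1\ldots\hat u_k)$, with $\|\hat u_j\|^2\le n$, such that the following holds. After a permutation and sign changes of the columns, every growing level satisfies*
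$$\limsup_{n\to\infty}\ \mathrm{pr}\Big[\,\Big|\,n^{-1}\|\hat u_j-\xi_j\|^2-\{1-r_j\,\mathbb I(\lambda_j>1)\}\Big|>\epsilon\Big]\le\epsilon .$$
*The tuning constants depend only on $\epsilon$, $m$ and the laws of $p_j$ and $d_j$.*

We count a Hermitian eigendecomposition as $O(n^3)$ operations. The tuning does not depend on the sequence $k$, so the theorem also reaches small linear depths. For $m\ge3$ there is $\alpha>0$ such that the displayed probability is at most $2\epsilon$ whenever $1/\alpha\le j\le k\le\alpha n$. Otherwise a sequence of counterexamples would contradict the theorem.

No method has a smaller error than $1-r_j$, even if it may offer many guesses.

**Theorem 2 (Matching lower bound).** *Let $k=o(n)$. Let $\mathcal U$ be any collection of $e^{o(n)}$ unit vectors computed from the data, possibly with randomization. For every growing level and every Borel set $\mathcal B$,*
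$$\limsup_{n\to\infty}\ \mathbb E\Big[\Big\{\max_{u\in\mathcal U}n^{-1}\langle u,\xi_j\rangle^2-r_j\Big\}\,\mathbb I\{(\lambda_j,p_j)\in\mathcal B\}\Big]\le0 .$$

The two theorems match whenever $\lambda_j>1$. By Lemma 1(b), they also match whenever $p_j(1-p_j)\ge1/6$. The remaining region contains parameters where even the rank-one problem is believed to be computationally hard (Caltagirone et al., 2016).

For question (i), let $\mathrm{dist}^2(U,\Xi)$ be the minimum of $(nk)^{-1}\|U-\Xi'\|_F^2$ over all $\Xi'$ obtained by permuting the columns of $\Xi$ and changing their signs. Write $\Pi(\cdot\mid A)$ for the posterior.

**Corollary 1 (Credible radius and posterior mean).** *Assume (2), and suppose that almost surely $\lambda_1>1$ or $p_1(1-p_1)\ge1/6$. Put $R^2=1-\mathbb E\,r_1$.*

*(a) For every estimator $U$ and every $\zeta>0$, $\ \Pi\{\mathrm{dist}^2(U,\Xi)\le R^2-\zeta\mid A\}\to0$ in probability.*

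*(b) For every $\epsilon>0$, the algorithm can be tuned so that*
$$\limsup\mathbb E\,|\mathrm{dist}^2(\hat U,\Xi)-R^2|\le\epsilon,\qquad \limsup\,(nk)^{-1}\mathbb E\,\|\hat U-\mathbb E(\Xi^*\mid A,\hat U)\|_F^2\le\epsilon,$$
*where $\Xi^*$ is the relabeling of $\Xi$ closest to $\hat U$.*

Thus the smallest credible ball, at any fixed level in $(0,1)$, has asymptotic radius $R$. Once label switching is resolved, $\hat U$ approximates the posterior mean of the standardized assignments.

## 3 Posterior Computation

A common way to find shared eigenvectors is to diagonalize one random linear combination of the $A_s$ (He and Kressner, 2022). The $k$ loadings then lie on a line, with spacing about $1/k$. This falls below the size of the noise entries once $k\gg\sqrt n$. In two or three dimensions the loadings are much farther apart.

To use this, let $m_0=\min(m,3)$, and let $\Gamma_1,\Gamma_2,\Gamma_3$ be the Pauli matrices. They are $2\times2$ Hermitian matrices that anticommute and square to $I$. For real symmetric $B_1,\ldots,B_{m_0}$ and $\omega\in\mathbb R^{m_0}$, the spectral localizer is
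$$H(\omega)=\sum_{h=1}^{m_0}\Gamma_h\otimes(B_h-\omega_hI).$$
A vector in $\mathbb C^2\otimes\mathbb C^n$ has four *real components* in $\mathbb R^n$: the real and imaginary parts of its two halves. The next theorem does not use the prior on $Q$.

**Theorem 3 (Separation of one factor).** *Let $q_1,\ldots,q_k\in\mathbb R^n$ be orthonormal and let $z_1,\ldots,z_k\in\mathbb R^{m_0}$. Let*
$$B_h=\sum_l z_{l,h}\,q_lq_l^{\rm T}+\tau_hN_h,$$
*with independent GOE matrices $N_h$, $\tau_1=1$ and $0<\tau_h\le1$. Put $\kappa=\sum_h\tau_h^2$. Suppose that, for some $j$ and $c\in(0,1/3)$,*
$$\frac{\kappa}{\|z_j\|^2}\le1-3c,\qquad \mathcal E_j:=\frac1n\sum_{l\ne j}\frac1{\|z_l-z_j\|^2}\le\frac c3 .$$
*There is $C=C(c)$ such that, for each $L\ge C$, some deterministic $\omega_*$ with $\|\omega_*-z_j\|\le2$ has the following property with probability at least $1-C/L^2$. Whenever $\|\omega-\omega_*\|\le n^{-1/2}$, every orthonormal eigenbasis of $H(\omega)$ contains a vector with a real component whose normalization $v$ satisfies*
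$$\langle v,q_j\rangle^2\ge\frac1{32L^2},\qquad \sum_{l\ne j}\langle v,q_l\rangle^2\le512L^4\mathcal E_j .$$

Condition (2) ensures $\mathcal E_j\to0$. Three matrices suffice because $\|z\|^{-2}$ is locally integrable in $\mathbb R^3$. Taking $\tau_2,\tau_3$ small brings $\kappa$ close to $1$, which gives the threshold $\lambda_j>1$.

The algorithm has small constants $\rho,\gamma_0,\delta$ and an integer $K$. We first split the data in the standard Gaussian way. Put $\sigma_1=(1-2\rho)^{-1/2}$ and $\sigma_2=\sigma_3=\sigma=\rho^{-1/2}$. Take a $3\times3$ orthogonal matrix $O$ with first column $(1/\sigma_h)_h$, and draw independent GOE matrices $E_s',E_s''$. Then
$$A_s^{(h)}=\sigma_h(O_{h1}A_s+O_{h2}E_s'+O_{h3}E_s'')=S_s+\sigma_hE_s^{(h)},\qquad h=1,2,3,$$
where all $E^{(h)}_s$ are independent GOE matrices. Below, $\mathrm{emp}(y)$ is the empirical law of the entries of $y$, and $W_2$ is the quadratic Wasserstein distance.

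**(i) Search.** Fix a finite set of orthonormal frames $(\theta_1,\ldots,\theta_{m_0})$ in $\mathbb R^m$ whose first vectors form a $\rho$-net of the sphere. For each frame, set $B_h=\tau_h\sigma_1^{-1}\sum_s\theta_{h,s}A^{(1)}_s$, with $\tau_1=1$ and $\tau_2=\tau_3=\rho$. Diagonalize $H(\omega)$ for all $\omega$ in an $n^{-1/2}$-net of the ball of radius $\sqrt m\,d_++2$. Collect the normalized nonzero real components of the eigenvectors in a list $\mathcal L$, of size $O(n^{5/2})$.

**(ii) Screen.** Let $\mathcal K=[\gamma_0,d_+]\times[\rho,1-\rho]$. Fix a finite $\delta/2$-net, in $W_2$, of the laws of $\gamma\chi_p+\sigma Z$ with $(\gamma,p)\in\mathcal K$. Put $y_v=\sqrt nA_1^{(2)}v$. A vector $v\in\mathcal L$ *passes* if $\mathrm{emp}(y_v)$ is within $\delta$ of a law in the net, and we denote the parameters of that law by $(\gamma_v,p_v)$. Go through the passing vectors in order. Retain $v$ unless an already retained $v'$ has
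$$|n^{-1}\langle y_v,y_{v'}\rangle-\sigma^2\langle v,v'\rangle|\ge\gamma_0^2/2 .$$
Stop if $k$ vectors have been retained.

**(iii) Refine.** For each retained $v$, set
$$\hat d_s=\frac{\langle A_s^{(2)}v,A_1^{(2)}v\rangle-\sigma^2\mathbb I(s=1)}{\langle v,A_1^{(2)}v\rangle},\qquad \beta=\frac{\|\hat d\|}{\sigma_1},\qquad B=\sum_s\frac{\hat d_sA_s^{(1)}}{\sigma_1\|\hat d\|},\qquad p=p_v .$$
If $\beta\le1$, return $0$. Otherwise draw $Z'\sim\mathrm{No}(0,I_n)$ and put
$$t_0=\gamma_0^2/\sigma^2,\qquad y^0=t_0\{\gamma_v^{-1}\sqrt nA_1^{(3)}v+\sigma(\gamma_0^{-2}-\gamma_v^{-2})^{1/2}Z'\},\qquad u^{-1}=0 .$$
With $f_\nu(y)=\mathbb E(\chi_p\mid t_\nu\chi_p+\sqrt{t_\nu}Z=y)$ acting entrywise, run the AMP iteration
$$u^\nu=f_\nu(y^\nu),\qquad y^{\nu+1}=\beta Bu^\nu-\beta^2\Big\{\frac1n\sum_if_\nu'(y^\nu_i)\Big\}u^{\nu-1},\qquad t_{\nu+1}=\beta^2F_p(t_\nu). \tag{3}$$
Return the projection of $u^K$ onto the ball of radius $\sqrt n$.

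The returned vectors, padded with zero columns, form $\hat U$. Steps (i) and (ii) cost $O(n^{9/2})$ operations, and step (iii) costs $O(kn^2)$.

## 4 Example: The Gain from a Second Matrix

Take loadings uniform on $[1,2]^2$ and $k=\lfloor n^{0.9}\rfloor$. Every level has $\lambda_j>1$, so Corollary 1 applies with the original $\mathrm{Beta}(1,1)$ prior.

In a fixed linear combination of the two matrices, a typical loading has a neighbor within $O(1/k)$. The index $\mathcal E_j$ is then at least of order $n^{0.8}$. When both matrices enter the localizer, $\mathcal E_j=O_P(n^{-0.1}\log n)$, and Theorem 3 separates the factor.

For balanced bi-partitions, $p_j=1/2$, the answer is explicit. Here $r_j$ is the positive solution of
$$r=\mathbb E\tanh\{\lambda_jr+(\lambda_jr)^{1/2}Z\},$$
and the smallest credible ball has squared radius $1-\mathbb E\,r_1$. A growing level is estimated as accurately as if all the other bi-partitions and all the loadings had been revealed.

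## 5 Discussion

The theorems have several limits. They use Gaussian noise and bounded loadings, so they do not cover the logistic likelihood in the application of Xu and Duan. They recover the bi-partitions up to relabeling, without their order. At a fixed coarse level, Theorem 3 still applies, but whitening couples that level to the others and we do not determine its Bayes error. Finally, we do not claim that the depth conditions for $m=1$ and $m=2$ are necessary.

## Appendix

### Conventions

A Bernoulli$(p)$ vector lies in a given subspace of dimension at most $k$ with probability at most $\max(p,1-p)^{n-k}$. For uniform $p$ this has mean at most $2/(n-k+1)$. For $p$ in a compact subset of $(0,1)$ it is exponentially small. Hence $\mathbf 1,w_1,\ldots,w_k$ are linearly independent with probability tending to one, and dropping the rank conditioning changes the joint law by $o(1)$ in total variation. We drop it in the proofs of Theorems 1 and 2 and their lemmas, and define $Q$ arbitrarily on the exceptional event.

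In those proofs we also take $\xi_l=(w_l-p_l\mathbf 1)/\{p_l(1-p_l)\}^{1/2}$. This changes $\xi_j$ by $o_P(\sqrt n)$. Neither change affects the two theorems, which concern probabilities and bounded variables.

### Proof of Lemma 1

Observe $uw+\mathsf B_u$, where $w$ is Bernoulli$(p)$ and $\mathsf B$ is a Brownian motion in the time $u$. The posterior probability $\pi_u$ that $w=1$ solves $d\pi_u=V_u\,d\tilde{\mathsf B}_u$, where $V_u=\pi_u(1-\pi_u)$ and $\tilde{\mathsf B}$ is a Brownian motion. Put $M_h(u)=\mathbb EV_u^h$. Then $F_p(t)=1-M_1(t/V_0)/V_0$, and Itô's formula gives
$$M_1'=-M_2,\qquad M_2'=M_2-6M_3,\qquad M_3'=3M_3-15M_4 .$$
So $F_p$ is increasing, $F_p(0)=0$, $F_p'(0)=1$, and $F_p''$ has the sign of $\varphi=M_2-6M_3$. At a zero of $\varphi$,
$$\varphi'=90M_2\,(M_4/M_2-1/30).$$
We show that this is negative. At $u=0$, a zero has $V_0=1/6$ and $M_4/M_2=1/36$, as required.

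Let $u>0$. The log-odds $x$ of $\pi_u$ has density proportional to $e^{-(x-x_0)^2/(2u)}\cosh(x/2)$, where $x_0$ is the log-odds of $p$. Also $V=1/\{4\cosh^2(x/2)\}$. Tilt this law by $V^2$, and compare it with the reference law under which $\pi$ is uniform. The likelihood ratio of $|x|$ is
$$\Lambda(x)\propto e^{-x^2/(2u)}\cosh(\vartheta x)/\cosh(x/2),\qquad x>0,\quad\vartheta=|x_0|/u .$$
It satisfies
$$\frac{(\log\Lambda)'(x)}x=-\frac1u+\int_{1/2}^{\vartheta}\Big\{\frac{\tanh(ax)}x+\frac a{\cosh^2(ax)}\Big\}\,da .$$
This is negative if $\vartheta\le1/2$, and decreasing in $x$ otherwise. Hence $\Lambda$ is unimodal and nonconstant. The set $\{\Lambda>1\}$ therefore corresponds to an interval of values of $V$, with endpoints $v_1<v_2$, and
$$\mathbb E_{\rm ref}\{(\Lambda-1)(V-v_1)(V-v_2)\}<0 .$$
The reference law has $\mathbb EV=1/6$ and $\mathbb EV^2=1/30$. At a zero of $\varphi$, the tilted law also has mean $M_3/M_2=1/6$. The inequality then reads $M_4/M_2<1/30$.

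Thus $\varphi$ can cross zero only downwards. It cannot remain positive, because $F_p$ is bounded and increasing. Also $\varphi(0)\le0$ exactly when $p(1-p)\ge1/6$. This proves the stated shape, and (b) follows from $F_p(t)<t$ for $t>0$.

For $\lambda>1$, the function $\lambda F_p(t)-t$ starts at $0$ with positive slope, increases on the convex part, and is then strictly concave with limit $-\infty$. It has exactly one positive zero, and it is positive before that zero and negative after it. This gives continuity in $\lambda$. Since $F_p$ is increasing, it also gives convergence of the iteration. ∎

### Two Lemmas on the Whitened Matrix

Let $\tilde q_l$, $l\ne j$, be the whitened columns when $x_j$ is deleted from $X$. Put $\tilde S_s=\sum_{l\ne j}d_{s,l}\tilde q_l\tilde q_l^{\rm T}$.

**Lemma 2.** *Let $k=o(n)$ and let $j$ be a growing level. Conditionally on any fixed value of $(d_j,p_j)$,*
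$$\min_\pm\|q_j\pm\xi_j/\sqrt n\|=o_P(1),\qquad \|S_s-\tilde S_s-d_{s,j}\xi_j\xi_j^{\rm T}/n\|_F=o_P(1).$$

*Proof.* Rescaling a column changes only signs in $Q$, so we may take $x_l=\xi_l+\mu_l\mathbf 1$. The $\mu_l$ depend only on $(a_l,b_l,p_l)$. For $l\neq j$ they are i.i.d. and almost surely nonzero. Hence $\Sigma=\sum_{l<j}\mu_l^2\to\infty$. Given $(a,b,p)$, the vector $\Sigma^{-1}\sum_{l<j}\mu_lx_l$ has mean squared distance $n/\Sigma$ from $\mathbf 1$. So $\mathbf 1$ is within $o_P(\sqrt n)$ of the span of $x_1,\ldots,x_{j-1}$.

For $l\ge j$, let $\tilde P_l$ project onto the span of $\{x_h:h\le l,\ h\ne j\}$, and let $e_l=(I-\tilde P_l)x_j$. Independence gives $\mathbb E\|\tilde P_k\xi_j\|^2\le k$. Therefore
$$\max_{l\ge j}\|e_l-\xi_j\|\le\|\tilde P_k\xi_j\|+|\mu_j|\,\|(I-\tilde P_j)\mathbf 1\|=o_P(\sqrt n).$$
Since $q_j=\pm e_j/\|e_j\|$, the first claim follows.

For $l<j$ we have $q_l=\tilde q_l$. For $l>j$, consider the orthogonal complement of the range of $\tilde P_{l-1}$ inside the span of $x_1,\ldots,x_l$. This plane has the two orthonormal bases
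$$(e_{l-1}/\|e_{l-1}\|,\ q_l)\qquad\text{and}\qquad(e_l/\|e_l\|,\ \tilde q_l).$$
Since $e_l$ is an orthogonal projection of $e_{l-1}$, we obtain $|\langle q_l,\tilde q_l\rangle|=\|e_l\|/\|e_{l-1}\|$. With the signs aligned,
$$\sum_{l>j}\|q_l-\tilde q_l\|^2=2\sum_{l>j}\Big(1-\frac{\|e_l\|}{\|e_{l-1}\|}\Big)\le2\log\frac{\|e_j\|}{\|e_k\|}=o_P(1).$$
Both families are orthonormal, so $\|S_s-d_{s,j}q_jq_j^{\rm T}-\tilde S_s\|_F$ is at most $2d_+$ times the square root of this sum. ∎

The next lemma is an approximate analogue of a theorem of Odlyzko (1988), in the spirit of Friedgut et al. (2002).

**Lemma 3.** *Let $k=o(n)$ and $\zeta>0$. There is $\delta'>0$ such that the following holds with probability tending to one. Suppose that $\phi$ lies in the span of $\mathbf 1,w_1,\ldots,w_k$, and that $\mathrm{emp}(\phi)$ is within $\delta'$ in $W_2$ of the law of $\gamma\chi_p$, for some $(\gamma,p)\in\mathcal K$. Then there is $l$ such that, after possibly replacing $(\xi_l,p_l)$ by $(-\xi_l,1-p_l)$,*
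$$\|\phi-\gamma\xi_l\|\le\zeta\sqrt n,\qquad|p_l-p|\le\zeta .$$

*Proof.* Given $(p_l)$, the rows of $(w_1\ldots w_k)$ are i.i.d. copies of a vector $w^\circ$ with independent entries. Half-spaces in $\mathbb R^k$ have Vapnik–Chervonenkis dimension $k+1$. Hence the Kolmogorov distance between $\mathrm{emp}(c_0\mathbf 1+\sum c_lw_l)$ and the law of $c_0+\sum c_lw_l^\circ$ is $O_P(\sqrt{k/n})$, uniformly in the coefficients.

We claim that, for small $\delta'$, the conclusion holds whenever this uniform distance is at most $\delta'$. If not, take counterexamples with $\delta'\to0$ and with $(\gamma,p)$ convergent. Write $\phi=c_0\mathbf 1+\sum c_lw_l$. Then $Y=c_0+\sum c_lw_l^\circ$ converges in law to a nondegenerate two-point law.

Define $\mathrm{sp}(U)=\mathbb E\min(|U-U'|,1)$, where $U'$ is an independent copy of $U$. This is subadditive. For any decompositions $Y=U+U^\dagger$ into independent terms,
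$$\min\{\mathrm{sp}(U),\mathrm{sp}(U^\dagger)\}\to0 .$$
Indeed, both terms are tight after opposite shifts, because each is at least as concentrated as their sum. A sum of two independent nondegenerate limits would have at least three support points.

Apply this to the partial sums $U_l=c_0+\sum_{h\le l}c_hw_h^\circ$. We find that
$$\zeta'=\max_l\min\{\mathrm{sp}(U_l),\mathrm{sp}(Y-U_l)\}\to0 .$$
Let $l$ be the first index with $\mathrm{sp}(U_l)>\zeta'$. It exists because $\mathrm{sp}(Y)$ is bounded below. Both $\mathrm{sp}(U_{l-1})$ and $\mathrm{sp}(Y-U_l)$ are at most $\zeta'$. Hence $Y-c_lw_l^\circ-c'\to0$ in probability for suitable constants $c'$.

The two-valued variable $c'+c_lw_l^\circ$ has the same limit as $Y$, so its two values and their probabilities converge. After the possible replacement in the statement, $p_l-p\to0$ and $\|c'\mathbf 1+c_lw_l-\gamma\xi_l\|_\infty\to0$. The uniform bound, applied to $\phi-c_lw_l-c'\mathbf 1$, now shows that $\mathrm{emp}(\phi-\gamma\xi_l)$ tends to the point mass at zero. Convergence in $W_2$ makes the squared entries of $\phi$ uniformly integrable. Thus $\|\phi-\gamma\xi_l\|^2/n\to0$, a contradiction. ∎

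### Proof of Theorem 1

We use Theorem 3, whose proof below is independent of this one. We also use state evolution for rank-one AMP (Feng et al., 2022, Theorem 3.1), in the following form.

> Let $\xi$ have i.i.d. entries distributed as $\chi_p$. Run (3) with $B=\beta\xi\xi^{\rm T}/n+E$ and $y^0=t_0\xi+\sqrt{t_0}\,\mathbf Z$, where $\xi$, the GOE matrix $E$ and $\mathbf Z\sim\mathrm{No}(0,I_n)$ are independent. For each fixed $\nu$, the empirical law of the pairs $(y_i^\nu,\xi_i)$ converges in $W_2$, in probability, to the law of $(t_\nu\chi_p+\sqrt{t_\nu}Z,\chi_p)$.

**Choice of constants.** Put $\beta_j^2=(1-2\rho)\lambda_j$. Call level $j$ *strong* if
$$\lambda_j\ge1+10\rho,\qquad p_j\in[2\rho,1-2\rho],\qquad|r(\beta_j^2,p_j)-r_j|\le\epsilon/4 .$$
We have $\mathrm{pr}(\lambda_j=1)=0$. By Lemma 1, we can choose $\rho\le1/100$ so that, with probability at least $1-\epsilon/4$, level $j$ is strong or has $\lambda_j<1$.

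Take $c=\rho$ in Theorem 3. Choose $L\ge\max(C,1)$ with $C/L^2\le\epsilon/4$, and set $\gamma_0=d_-/(\sqrt{32}L)$. Let $\bar t_\nu$ be the scalar iterates in (3) with parameters $(\beta_j,p_j)$. By Lemma 1(a), we can choose $K$ so that
$$\mathrm{pr}\{j\text{ is strong and }|F_{p_j}(\bar t_K)-r(\beta_j^2,p_j)|>\epsilon/4\}\le\epsilon/4 .$$

The constant $\delta$ is chosen last. We write $a\approx b$ if $a-b\to0$ in probability as $n\to\infty$ and then $\delta\to0$. For vectors in $\mathbb R^n$, this refers to $n^{-1/2}\|a-b\|$. Put $\phi_v=\sqrt nS_1v$.

**Step 1: the list contains a good vector.** Condition on a strong value of $(d_j,p_j)$. Choose a frame with $\|\theta_1-d_j/\|d_j\|\|\le\rho$. Given $X$ and the loadings, the matrices $B_h$ have the form in Theorem 3, with $z_{l,h}=\tau_h\langle\theta_h,d_l\rangle/\sigma_1$. Moreover,
$$\frac{\kappa}{\|z_j\|^2}\le\frac{1+2\rho^2}{(1-2\rho)(1+10\rho)(1-\rho^2)}\le1-3\rho .$$

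The $z_l$, $l\ne j$, are i.i.d. with a bounded, compactly supported density on $\mathbb R^{m_0}$. The probability that one of them is within $n^{-1/2}$ of $z_j$ is $O(kn^{-m_0/2})$. The other terms of $\mathcal E_j$ have total expectation
$$O\Big(\frac kn\int_{n^{-1/2}}^{O(1)}x^{m_0-3}\,dx\Big).$$
Both bounds vanish under (2), so $\mathcal E_j=o_P(1)$.

Now apply Theorem 3 and Lemma 2. Except with probability $\epsilon/4+o(1)$, some $v\in\mathcal L$ satisfies
$$\min_\pm\|\phi_v\pm\gamma\xi_j\|=o_P(\sqrt n),\qquad \gamma=d_{1,j}|\langle v,q_j\rangle|\in[\gamma_0,d_+]. \tag{4}$$

**Step 2: screening retains at most one vector per level.** The list has polynomial size and is independent of $E^{(2)}$. For a unit vector $v$ and a GOE matrix $E$, we have $\sqrt nEv\sim\mathrm{No}(0,I+vv^{\rm T})$. Gaussian concentration and a union bound give, uniformly over $v,v'\in\mathcal L$,
$$\begin{aligned}\langle v,A_1^{(2)}v\rangle&=\langle v,S_1v\rangle+o_P(1),\\ \langle A_s^{(2)}v,A_1^{(2)}v'\rangle&=\langle S_sv,S_1v'\rangle+\sigma^2\mathbb I(s=1)\langle v,v'\rangle+o_P(1).\end{aligned} \tag{5}$$
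In the same way, the bounded-Lipschitz distance between $\mathrm{emp}(y_v)$ and $\mathrm{emp}(\phi_v)*\mathrm{No}(0,\sigma^2)$ is uniformly $o_P(1)$. Here finitely many test functions suffice at each accuracy, since $\|\phi_v\|^2/n\le d_+^2$. In particular, the vector in (4) passes with probability tending to one.

Conversely, uniformly over passing $v$, the $W_2$ distance between $\mathrm{emp}(\phi_v)$ and the law of $\gamma_v\chi_{p_v}$ is $\approx0$. To see this, take any sequence along which $\delta$ and the preceding errors vanish and $(\gamma_v,p_v)$ converges. The Gaussian characteristic function has no zeros, so convergence of the convolutions gives weak convergence of $\mathrm{emp}(\phi_v)$. Its second moment converges by (5).

Lemma 3 now assigns a level $l(v)$ and a sign to every passing $v$, with
$$\phi_v\approx\pm\gamma_v\xi_{l(v)} \tag{6}$$
uniformly in $v$. According to the sign, $p_v\approx p_{l(v)}$ or $p_v\approx1-p_{l(v)}$.

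By Hoeffding's inequality, $\langle\xi_l,\xi_{l'}\rangle/n=\mathbb I(l=l')+o_P(1)$, uniformly over levels whose $p_l$ lies in $[\rho/2,1-\rho/2]$. The statistic used to discard duplicates is therefore $\approx\gamma_v\gamma_{v'}\mathbb I\{l(v)=l(v')\}$. So exactly one vector is retained for each level that has a passing vector.

Match its output to that level, with the sign in (6), and match the zero padding to the other levels. This defines the permutation and signs in the theorem. On the exceptional event we choose them arbitrarily.

**Step 3: the inputs to AMP are accurate.** Suppose that $v$ is retained for level $j$. Replacing $(y^0,p)$ by $(-y^0,1-p)$ negates the iterates of (3), so we may assume that the sign in (6) is positive.

The inverse of $S_1$ on its range has norm at most $1/d_-$. Thus (6) and Lemma 2 give
$$\sqrt n\,QQ^{\rm T}v\approx(\gamma_v/d_{1,j})\,\xi_j .$$
By (5), $\hat d_s\approx d_{s,j}$ for each $s$, and hence $\beta\approx\beta_j$. If $\lambda_j<1$, then $\beta_j<1-\rho$. In that case $\hat u_j=0$ with probability $\approx1$, whether or not a vector was retained.

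Now let $j$ be strong. The choice of $v$ and of its sign is independent of $E^{(3)}$ and $Z'$. Therefore
$$y^0\approx t_0\xi_j+\sqrt{t_0}\,\mathbf Z,$$
where $\mathbf Z\sim\mathrm{No}(0,I_n)$ is independent of the model parameters and of $E^{(1)}$. The additional covariance $vv^{\rm T}$ contributes only $O_P(1)$ in norm. When no vector is retained, take $\mathbf Z$ to be a fresh Gaussian vector.

Let $\theta=d_j/\|d_j\|$. By Lemma 2, $B$ differs by $\approx0$ in operator norm from
$$\beta_j\xi_j\xi_j^{\rm T}/n+E_*+S_*,\qquad E_*=\sum_s\theta_sE_s^{(1)},\quad S_*=\sigma_1^{-1}\sum_s\theta_s\tilde S_s .$$
The matrix $E_*$ is GOE, and $\|S_*\|$ is bounded.

**Step 4: the other levels do not disturb AMP.** Let $\bar u^\nu$ be the iterates of (3) with matrix $\beta_j\xi_j\xi_j^{\rm T}/n+E_*$, parameters $(\beta_j,p_j)$ and start $t_0\xi_j+\sqrt{t_0}\mathbf Z$. They are independent of $(w_l)_{l\ne j}$.

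Let $P$ project onto the span of $\mathbf 1$ and these $w_l$. The rows are exchangeable, $P\mathbf 1=\mathbf 1$ and $\mathrm{tr}\,P\le k$, so
$$\mathbb EP\preceq\frac{\mathbf 1\mathbf 1^{\rm T}}n+\frac k{n-1}I .$$
The entries of $\bar u^\nu$ are bounded, and their average tends to $\mathbb E\chi_{p_j}=0$ by state evolution. Hence $\|P\bar u^\nu\|=o_P(\sqrt n)$. Since $S_*=S_*P$, we get $S_*\bar u^\nu\approx0$.

On compact parameter sets, $f_\nu$ and $f_\nu'$ are bounded and Lipschitz, and they depend continuously on $(t_\nu,p)$ in supremum norm. Also $\|B\|$ is bounded with probability $\approx1$. Write $Bu^\nu=B(u^\nu-\bar u^\nu)+B\bar u^\nu$. Induction in (3) then gives $u^\nu\approx\bar u^\nu$ for all $\nu\le K$. By state evolution,
$$n^{-1}\|u^K\|^2\approx F_{p_j}(\bar t_K)\le1,\qquad n^{-1}\|u^K-\xi_j\|^2\approx1-F_{p_j}(\bar t_K).$$
In particular, the final projection has a negligible effect.

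Choose $\delta$ so that, outside an event of limiting probability at most $\epsilon/4$, the conclusions of Steps 2–4 hold with final error at most $\epsilon/4$. The four exceptional probabilities add to $\epsilon$, and the approximation errors add to $3\epsilon/4$. ∎

### Proof of Theorem 2

Condition on a fixed value of $(d_j,p_j)$, and write $\lambda,p,r,\xi$ for the quantities at level $j$. Put $T=\xi\xi^{\rm T}/n$. By the reverse Fatou lemma, it suffices to show that
$$c_n=\mathbb E\max_{u\in\mathcal U}u^{\rm T}Tu$$
satisfies $\limsup c_n\le r$.

We use two published facts. First, for a GOE matrix $E$, Lelarge and Miolane (2019, Theorem 1) give
$$\frac1nI(\xi;\sqrt\lambda\,T+E)\to\mathcal I(\lambda)=\min_{t\ge0}\Big\{\frac{(\lambda-t)^2}{4\lambda}+\frac12\int_0^t(1-F_p)\Big\}. \tag{7}$$
The integral term is the scalar mutual information (Guo et al., 2005). Their model omits the diagonal, which carries only $O(1)$ information.

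Second, for vector-valued functions $f,g$ of $\xi$ and a standard Gaussian vector $\mathbf Z$,
$$|I(\xi;f+\mathbf Z)-I(\xi;g+\mathbf Z)|\le\|f-g\|_{L^2}\max(\|f\|_{L^2},\|g\|_{L^2}). \tag{8}$$
Indeed, along $f_t=g+t(f-g)$, the derivative of the information is $\mathbb E\langle f_t-\mathbb E(f_t\mid f_t+\mathbf Z),\,f-g\rangle$ (Palomar and Verdú, 2006). A GOE matrix is standard Gaussian for the norm $(n/2)^{1/2}\|\cdot\|_F$.

Let $\mathcal H$ consist of all hyperparameters, all loadings, the columns $w_l$ for $l\ne j$, and any randomization. By Lemma 2,
$$A_s-\tilde S_s=d_{s,j}T+\Delta_s+E_s,\qquad\|\Delta_s\|_F=o_P(1).$$
Here $\tilde S_s$ is determined by $\mathcal H$, and $\Delta_s$ by $(\mathcal H,\xi)$. Set the $\Delta_s$ to zero on an event of vanishing probability, so that $\|\Delta_s\|_F\le\zeta_n$ always, for some $\zeta_n\to0$. This changes $c_n$ by $o(1)$.

For $a>0$, introduce a further observation $Y=\sqrt a\,T+E'$, with an independent GOE matrix $E'$. By (8), removing the $\Delta_s$ changes the information about $\xi$ by $o(n)$. Independent Gaussian observations of $T$ combine by adding their strengths. Thus (7) gives
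$$I(\xi;Y\mid A,\mathcal H)=n\{\mathcal I(\lambda+a)-\mathcal I(\lambda)\}+o(n).$$

Let $J$ be the index of the maximizing vector $u_J\in\mathcal U$. Conditioning on $J$ lowers this information by at most the entropy of $J$, which is $o(n)$. The information through a Gaussian channel is at most half the total variance of its input. Hence
$$n\{\mathcal I(\lambda+a)-\mathcal I(\lambda)\}-o(n)\le\frac{an}4\,\mathbb E\|T-\mathbb E(T\mid A,\mathcal H,J)\|_F^2 .$$
The last expectation is at most $\mathbb E\|T-c_nu_Ju_J^{\rm T}\|_F^2=1-c_n^2+o(1)$.

Let $t$ minimize (7) at $\lambda+a$. It satisfies $t=(\lambda+a)F_p(t)$, so $t\le(\lambda+a)\,r(\lambda+a,p)$. Using the same $t$ at $\lambda$ gives
$$\frac4a\{\mathcal I(\lambda+a)-\mathcal I(\lambda)\}\ge1-\frac{t^2}{\lambda(\lambda+a)}\ge1-\frac{\lambda+a}\lambda\,r(\lambda+a,p)^2 .$$
A limit of fixed points is a fixed point, so $\limsup_{a\downarrow0}r(\lambda+a,p)\le r$. Letting $a\downarrow0$ yields $\limsup c_n\le r$. ∎

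### Proof of Corollary 1

Here $\xi_j$ is as in Section 2.1. By the assumption and Lemma 1(b), $r_j\mathbb I(\lambda_j>1)=r_j$ almost surely. A bound valid for every growing level also holds on average over $j$: apply it to the worst $j\ge\sqrt k$.

Run the algorithm with accuracy $\epsilon'$. Let $C_j$ be the maximum of $n^{-1}\langle u,\xi_j\rangle^2$ over the normalized nonzero columns $u$ of $U$ and $\hat U$, and $0$ if there are none. For any column $u'$ of either matrix,
$$n^{-1}\|\pm u'-\xi_j\|^2\ge n^{-1}\|\xi_j\|^2-C_j. \tag{9}$$
Theorem 1 and (9) give $\limsup\mathbb E(r_j-C_j)_+\le2\epsilon'$. Theorem 2 gives $\limsup\mathbb E(C_j-r_j)\le0$. Together they give $\limsup\mathbb E(C_j-r_j)_+\le2\epsilon'$.

Average (9) over $j$, use $k^{-1}\sum_jr_j\to\mathbb Er_1$, and let $\epsilon'\to0$. For every estimator $U$, we obtain
$$\mathbb E\{R^2-\mathrm{dist}^2(U,\Xi)\}_+\to0. \tag{10}$$
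The expectation of a posterior probability is the joint probability, so (a) follows.

Theorem 1 also gives $\limsup\mathbb E\{\mathrm{dist}^2(\hat U,\Xi)-R^2\}_+\le5\epsilon'$. With (10) and $\epsilon'=\epsilon/5$, this proves the first part of (b). Finally, put $M=\mathbb E(\Xi^*\mid A,\hat U)$. By orthogonality,
$$(nk)^{-1}\mathbb E\|\hat U-M\|_F^2=\mathbb E\,\mathrm{dist}^2(\hat U,\Xi)-(nk)^{-1}\mathbb E\|\Xi^*-M\|_F^2\le\mathbb E\,\mathrm{dist}^2(\hat U,\Xi)-\mathbb E\,\mathrm{dist}^2(M,\Xi).$$
Applying (10) to $M$ proves the second part. ∎

### Proof of Theorem 3

Constants $C$ depend only on $c$. Write $\Gamma\cdot z=\sum_hz_h\Gamma_h$, so that $(\Gamma\cdot z)^2=\|z\|^2I$. View a $2n\times2n$ matrix $M$ as a $2\times2$ array of $n\times n$ blocks. Let $\langle M\rangle$ be the $2\times2$ matrix of block traces, divided by $n$. Let $M^\flat$ be obtained by transposing each block, so that $\|M^\flat\|\le2\|M\|$. Define
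$$\mathcal S(g)=\sum_h\tau_h^2\Gamma_hg\Gamma_h,\qquad\eta=L/\sqrt n .$$

**The characteristic.** Let $N_h(t)$ be independent symmetric matrix Brownian motions with $N_h(0)=0$ and $N_h(1)=N_h$. Put
$$H_t=\sum_h\Gamma_h\otimes\Big\{\sum_lz_{l,h}q_lq_l^{\rm T}+\tau_hN_h(t)\Big\}.$$
Complete $(q_l)$ to an orthonormal basis, with $z_l=0$ for $l>k$. On $\mathbb C^2\otimes q_l$, the matrix $G_0=\{H_0-(\Gamma\cdot z_j+\mathrm i\eta)\otimes I\}^{-1}$ acts as
$$\frac{\Gamma\cdot(z_l-z_j)+\mathrm i\eta}{\|z_l-z_j\|^2+\eta^2}.$$
Hence $g_0=\langle G_0\rangle=\Gamma\cdot b+\mathrm i\eta f$ for a real vector $b$, where
$$f=\frac1n\sum_{l=1}^n\frac1{\|z_l-z_j\|^2+\eta^2}\le\frac1{\|z_j\|^2}+\frac1{L^2}+\mathcal E_j .$$
The Cauchy–Schwarz inequality gives $\|b\|\le\sqrt f$. Since $\kappa\le3$, we have $\kappa f\le1-c$ when $L^2\ge3/c$.

Anticommutation gives $\mathcal S(g_0)=\Gamma\cdot b'+\mathrm i\eta\kappa f$, with $b_h'=(2\tau_h^2-\kappa)b_h$. Thus $\|b'\|\le\kappa\sqrt f\le2$. Define
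$$\Omega_t=\Gamma\cdot z_j+\mathrm i\eta-t\,\mathcal S(g_0)=\Gamma\cdot(z_j-tb')+\mathrm i\eta_t,\qquad\eta_t=\eta(1-t\kappa f)\in[c\eta,\eta].$$
Set $G_t=(H_t-\Omega_t\otimes I)^{-1}$, $g_t=\langle G_t\rangle$ and $\omega_*=z_j-b'$. Then $G_t$ is the resolvent of a Hermitian matrix at $\mathrm i\eta_t$, and $G_1=\{H(\omega_*)-\mathrm i\eta_1\}^{-1}$.

For a GOE matrix $N$ and a fixed $n\times n$ matrix $Y$, we have $\mathbb E(NYN)=n^{-1}\{(\mathrm{tr}\,Y)I+Y^{\rm T}\}$. Itô's formula therefore gives
$$dG_t=-G_t\,dH_t\,G_t+G_tR_tG_t\,dt,$$
$$R_t=\mathcal S(g_t-g_0)\otimes I+\frac1n\sum_h\tau_h^2(\Gamma_h\otimes I)G_t^\flat(\Gamma_h\otimes I).$$
Since $\|G_t\|\le1/(c\eta)$ and $n\eta^2=L^2$,
$$\|R_t\|\le3\|g_t-g_0\|_F+C\eta/L^2. \tag{11}$$

**Evolution of traces.** Let $P$ be a deterministic orthogonal projection of $\mathbb R^n$, and put $\bar P=I_2\otimes P$. The resolvent identity gives
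$$\psi_P(t):=\mathrm{Im}\,\mathrm{tr}(\bar PG_t)=\eta_t\|G_t\bar P\|_F^2=\eta_t\|\bar PG_t\|_F^2 .$$
Let $J$ be a $2\times2$ matrix with $\|J\|\le1$, and put $M=G_t(J\otimes P)G_t$. The nuclear norm of $M$ is at most $\psi_P/\eta_t$, and $\|M\|_F^2\le\psi_P/\eta_t^3$. Now
$$d\,\mathrm{tr}\{(J\otimes P)G_t\}=-\mathrm{tr}(M\,dH_t)+\mathrm{tr}(MR_t)\,dt .$$
The martingale term has quadratic variation rate at most $C\|M\|_F^2/n$. So this process satisfies
$$|\text{drift}|\le\frac{C\psi_P}\eta\|R_t\|,\qquad\text{quadratic variation rate}\le\frac Cn\min\Big(\frac{\psi_P^2}{\eta^2},\frac{\psi_P}{\eta^3}\Big). \tag{12}$$

Let $t_*$ be the first time at which $\|g_t-g_0\|_F=\eta/L$, capped at $1$. Up to this time, $\psi_I=n\,\mathrm{Im}\,\mathrm{tr}\,g_t\le4n\eta$. Apply (11) and (12) with $P=I$ and with $J$ a matrix unit, and divide by $n$. Each entry of $g_t$ has drift at most $C(\|g_t-g_0\|_F+\eta/L^2)$. Its quadratic variation rate is at most $C/(n^2\eta^2)=C\eta^2/L^4$. The inequalities of Doob and Gronwall give
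$$\mathbb E\sup_{t\le t_*}\|g_t-g_0\|_F^2\le C\eta^2/L^4,\qquad\text{so}\qquad\mathrm{pr}(t_*<1)\le C/L^2 .$$

Up to time $t_*$, we have $\|R_t\|\le C\eta/L$. For any $P$, (12) with $J=I_2$ shows that $\psi_P$ has drift at most $C\psi_P/L$ and quadratic variation rate at most $C\psi_P^2/L^2$. A second application of Gronwall's inequality gives
$$\mathbb E\{\psi_P(t_*)-\psi_P(0)\}^2\le C\psi_P(0)^2/L^2 .$$

Use the three projections $P_1=q_jq_j^{\rm T}$, $P_2=\sum_{l\le k,\,l\ne j}q_lq_l^{\rm T}$ and $I$. Their initial values satisfy
$$\eta\psi_{P_1}(0)=2,\qquad\eta\psi_{P_2}(0)\le2L^2\mathcal E_j,\qquad\eta\psi_I(0)\le2L^2 .$$
With probability at least $1-C/L^2$, all three values at time $1$ are within a factor $4/3$ of their initial values.

Now replace $\omega_*$ by any $\omega$ within $n^{-1/2}$ of it. By the resolvent identity, this changes $\|G_1x\|$ by a factor at most $1+1/(cL)$, for every $x$. For $L\ge C$, the three traces therefore stay within a factor $2$ of their initial values.

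**Extraction of an eigenvector.** Let $(e_\nu)$ be an orthonormal eigenbasis of $H(\omega)$, with eigenvalues $\mu_\nu$. Put $\varpi_\nu=\eta\eta_1/(\mu_\nu^2+\eta_1^2)$. We have shown that
$$\sum_\nu\varpi_\nu\|\bar P_1e_\nu\|^2\ge1,\qquad\sum_\nu\varpi_\nu\|\bar P_2e_\nu\|^2\le4L^2\mathcal E_j,\qquad\sum_\nu\varpi_\nu\le4L^2 .$$
Since $\sum_\nu\|\bar P_1e_\nu\|^2=2$, the terms with $\varpi_\nu<1/4$ contribute at most $1/2$ to the first sum. So some $\nu$ has $\varpi_\nu\ge1/4$ and $\|\bar P_1e_\nu\|^2\ge1/(8L^2)$. For this $\nu$, the second sum gives $\|\bar P_2e_\nu\|^2\le16L^2\mathcal E_j$.

One of the four real components $v_0$ of $e_\nu$ therefore satisfies
$$\frac1{32L^2}\le\langle v_0,q_j\rangle^2\le\|v_0\|^2\le1,\qquad\|P_2v_0\|^2\le16L^2\mathcal E_j .$$
The vector $v=v_0/\|v_0\|$ has both required properties. ∎
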